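\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mom}{\operatorname{mom}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{How Many Points per Path Reveal a Finite Expansion\\ When the Variance is Infinite?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can sparse observations reveal that a stochastic process has a finite basis expansion when the process has no covariance? With second moments, two points per path determine the dimension, however large it is. We show that this fails as soon as the moment order $p$ drops below two, and we find what replaces it. For a process of dimension at most $L$ with analytic paths, the number of points needed has order $\sqrt{(2-p)L}$, uniformly in $p$ and $L$. For continuous paths it is exactly $\lceil L/2\rceil+1$ if $1\le p<2$, and $\lceil 2(L+1)/3\rceil$ if $p<1$. In particular, for every $r$ and every $\alpha<2$, some $\alpha$-stable random polynomial of bounded degree has the same $r$-point marginals as an $\alpha$-stable process with full support in $C[0,1]$. The main tool is a partition of unity on the set of $r$-atomic measures, obtained from a complex Monge--Amp\`ere identity.
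\end{abstract}

\tableofcontents

\section{Introduction}

Let $\{X(t):t\in[0,1]\}$ have continuous paths, and suppose that independent copies of $X$ are each recorded, with noise, at $r$ random times. Mohammadi and Panaretos \cite{MP} ask whether such data reveal that
$$X=\sum_{l=1}^L\langle X,\psi_l\rangle\psi_l\qquad\text{almost surely}$$
for some finite orthonormal system $\{\psi_l\}$. For second-order processes whose covariance can be estimated at a known rate, they adapt Cover's test \cite{Cover} to obtain a procedure that is eventually correct, outside a null set of a prior. Their procedure needs only $r\ge2$, whatever the value of $L$, because the dimension of $X$ is the rank of its covariance.

The displayed property, however, makes no reference to moments. Are two points per path enough because of the nature of finite expansions, or because a covariance happens to exist? In the latter case, how many points does a heavy-tailed process require?

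We answer both questions. If $X$ has dimension at most $L$ and $\EE\|X\|_\infty^p<\infty$, then the number of points per path that is necessary and sufficient to identify its dimension is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
 & $0\le p<1$ & $1\le p<2$ & $p\ge2$\\\hline
continuous paths & $\lceil 2(L+1)/3\rceil$ & $\lceil L/2\rceil+1$ & $2$\\\hline
analytic paths & \multicolumn{2}{c|}{between $\frac14\sqrt{(2-p)L}$ and $\sqrt{(2-p)L}+3$} & $2$
\end{tabular}
\end{center}
The examples behind the second row pair a random polynomial with an \emph{infinite} dimensional process. So for $p<2$, no fixed $r$ separates finite from infinite expansions, even without noise and with infinitely many paths.

The square root can be explained as follows. Of the $r$ points, spend $j=r-2$ on discarding the paths that are large at one of them, and use the other two to compute a covariance. A path of size $R$ is bounded on an interval of length $R^{-1/m}$ around a zero of multiplicity $m$. An analytic system has about $L$ zeros to share among the $j$ points, so such a path survives with probability at most about $R^{-j^2/L}$. The selection thus supplies $j^2/L$ extra moments, and $2-p$ are missing. Most of our work goes into showing that no other use of the data does better, up to a constant factor.

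Existing methods for finding the dimension of functional data \cite{HV,BYZ,CP,MP} work with second moments. The critical grid sizes in \cite{DP,CP} also grow with the rank, but for another reason: all paths are observed on one fixed grid. That missing moments can hide a linear constraint is known for \emph{univariate} marginals. Simons \cite{Simons} studied when they determine the expectation of a sum, Rubin and Sellke \cite{RS} characterised the laws of sums of two symmetric variables, and Puccetti, Rigo, Wang and Wang \cite{PRWW} found all the constants to which $n$ Cauchy variables can sum. Overlapping marginals are studied by Kellerer \cite{Kellerer} and by Gladkov, Kolesnikov and Zimin \cite{GKZ}, whose Remark 2.10 contains the second-moment argument. Refinements of the Cram\'er--Wold theorem such as \cite{BMR} ask when projections determine the entire law. To our knowledge, none of the entries of the table for $p<2$ was known.

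\section{Basic Definitions and Problem Statement}

A \emph{process} is a random element $X$ of $C[0,1]$. Let $V(X)$ be the closed linear span of the support of its law, and let $\dim X=\dim V(X)$. Thus $\dim X\le L$ precisely when $X$ has an expansion of length $L$ in some basis. We observe the pairs $(T_{il},Y_{il})$, where
$$Y_{il}=X_i(T_{il})+U_{il},\qquad i=1,\dots,n,\quad l=1,\dots,r,$$
and the $X_i$ are independent copies of $X$.

\begin{assumption}[Design and Noise]\label{ass}
The $T_{il}$ are i.i.d.\ with a fixed positive density on $[0,1]$. The $U_{il}$ are i.i.d.\ with an unknown symmetric law whose characteristic function has no zeros. The three families are independent.
\end{assumption}

Write $X\equiv_rX'$ if $(X(t_1),\dots,X(t_r))$ and $(X'(t_1),\dots,X'(t_r))$ have the same law for all $t_1,\dots,t_r$. For $L\ge1$ and $p\ge0$, put
\begin{align*}
\mathcal C(L,p)&=\{X:\ \dim X\le L,\ \EE\|X\|_\infty^p<\infty\},\\
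\mathcal A(L,p)&=\{X\in\mathcal C(L,p):\ \text{the paths of $X$ are real analytic on }[0,1]\}.
\end{align*}
The value $p=0$ imposes no moment condition. For either class $\mathcal G$, we wish to find
$$r(\mathcal G)=\min\{r:\ X\in\mathcal G\text{ and }X'\equiv_rX\text{ imply }V(X')=V(X)\}.$$
The competitor $X'$ is an arbitrary process. In all our counterexamples $\dim X'>\dim X$, so the results are the same if one asks only for the dimension.

\section{Identification and Detection}

\subsection{Preliminaries}

We first remove the noise from the problem.

\begin{proposition}\label{noise}
Let $r\ge2$. Under Assumption \ref{ass}, the pairs $(X,U)$ and $(X',U')$ generate data with the same law if and only if $X\equiv_rX'$ and $U,U'$ have the same law.
\end{proposition}

\begin{proof}
Let $\varphi>0$ be the characteristic function of $U$. Given the design points $t_1,\dots,t_r$, the measurements on one path have characteristic function $\EE\exp\{\ii\sum_la_lX(t_l)\}\prod_l\varphi(a_l)$. This is continuous in the $t_l$, so the law of the data determines it everywhere. Taking $t_1=t_2$, $a_1=-a_2=a$ and the other $a_l$ zero gives $\varphi(a)^2$. We may then divide by $\prod_l\varphi(a_l)$. The converse is clear.
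\end{proof}

The upper bounds all use the following reduction. Say that $r$ points \emph{transfer relations} in $\mathcal G$ if, whenever $X\in\mathcal G$ and $X'\equiv_rX$, every relation
\begin{equation}\label{relation}
\sum_{l=0}^La_lX(s_l)=0\quad\text{almost surely}
\end{equation}
also holds for $X'$.

\begin{lemma}\label{transfer}
If $r$ points transfer relations in $\mathcal G$, then $r(\mathcal G)\le r$.
\end{lemma}

\begin{proof}
Let $d=\dim X$. There are points $s_l$ and functions $\phi_l\in V(X)$ with $x=\sum_{l=1}^dx(s_l)\phi_l$ for all $x\in V(X)$. Transferring this identity at each rational $t$ gives $X'=\sum_lX'(s_l)\phi_l$ almost surely. Hence $V(X')\subset V(X)$, and $X'\in\mathcal G$ because $X'(s_l)$ and $X(s_l)$ have the same law. Now exchange $X$ and $X'$.
\end{proof}

\subsection{Identifying a Finite Expansion in an Analytic Basis}

Our main result is the following.

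\begin{theorem}\label{analytic}
For all $L\ge1$ and $0\le p<2$,
$$\tfrac14\sqrt{(2-p)L}\ <\ r(\mathcal A(L,p))\ \le\ 2+\big\lceil\sqrt{(2-p)L}\,\big\rceil .$$
\end{theorem}

The lower bound holds in a strong form.

\begin{theorem}\label{twin}
Let $0<\alpha<2$, $r\ge1$ and $L\ge14r^2/(2-\alpha)$. There are symmetric $\alpha$-stable processes $X\equiv_rX'$ such that
\begin{enumerate}
\item $X$ is almost surely a polynomial of degree less than $L$;
\item $X'$ has entire paths and full support in $C[0,1]$, and gives probability zero to every proper closed subspace.
\end{enumerate}
The supremum norms of both processes have finite moments of every order $p<\alpha$.
\end{theorem}

No procedure that sees at most $r$ points of each path can be eventually correct for both $X$ and $X'$. The exponent two in the standing assumption of \cite{MP} therefore cannot be lowered, however smooth the paths are and however large the fixed number $r$ is. Theorem \ref{twin} is proved in Section \ref{construction}.

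\begin{proof}[Proof of Theorem \ref{analytic}]
If $1\le r\le\frac14\sqrt{(2-p)L}$, apply Theorem \ref{twin} with $2-\alpha=\frac78(2-p)$. This gives the lower bound.

For the upper bound, let $j=\lceil\sqrt{(2-p)L}\rceil$ and $r=j+2$. Let $X\in\mathcal A(L,p)$ and $V=V(X)$. We may assume $d=\dim V\ge1$. By analyticity, the Wronskian of a basis of $V$ is non-zero at some $t_0\in(0,1)$. On a small enough interval $I$ around $t_0$, every non-zero $x\in V$ has fewer than $d$ zeros, counted with multiplicity. Otherwise, Rolle's theorem and compactness would give a unit vector of $V$ vanishing to order $d$ at $t_0$. Fix disjoint non-degenerate compact intervals $I_1,\dots,I_j\subset I$. We claim that
\begin{equation}\label{sublevel}
\prod_{i=1}^j\big|\{t\in I_i:|x(t)|\le\varepsilon\}\big|\le C\varepsilon^{2-p}\qquad(x\in V,\ \|x\|_\infty=1,\ \varepsilon>0).
\end{equation}

By compactness, it is enough to prove this for small $\varepsilon$ and for $x$ near a given unit vector $x_0$. If $x_0$ has no zero in some $I_i$, the left side vanishes. Otherwise, let $m_i\ge1$ be the largest multiplicity of a zero of $x_0$ in $I_i$, so that $\sum m_i<L$. Cover $I_i$ by finitely many intervals, on each of which a derivative of some order $0\le k\le m_i$ is bounded away from zero, uniformly for $x$ near $x_0$. The classical sublevel estimate (see \cite{CCW}) states that if $k\ge1$ and $|f^{(k)}|\ge1$ on an interval, then $|\{|f|\le\varepsilon\}|\le C_k\varepsilon^{1/k}$ there. So the $i$th factor in \eqref{sublevel} is $O(\varepsilon^{1/m_i})$. The claim follows, since $\sum1/m_i\ge j^2/L\ge2-p$.

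By \eqref{sublevel} and Fubini's theorem, for every integer $A\ge1$,
$$\int_{I_1\times\dots\times I_j}\EE\big[\|X\|_\infty^2\,\mathbf 1\{\max_i|X(t_i)|\le A\}\big]\,dt\le CA^{2-p}\,\EE\|X\|_\infty^p<\infty .$$
Fix $t$ at which the integrand is finite for every $A$, and put $B_A=\{x:\max_i|x(t_i)|\le A\}$. Each variable $X(s)X(s')\mathbf 1_{B_A}(X)$ is integrable and involves at most $r$ values of $X$. If $X'\equiv_rX$ and \eqref{relation} holds, expanding the square therefore gives
$$\EE\Big[\Big(\sum_la_lX'(s_l)\Big)^2\mathbf 1_{B_A}(X')\Big]=\EE\Big[\Big(\sum_la_lX(s_l)\Big)^2\mathbf 1_{B_A}(X)\Big]=0 .$$
Let $A\to\infty$ and apply Lemma \ref{transfer}.
\end{proof}

\subsection{Identifying a Finite Expansion in a Continuous Basis}

Without analyticity, a large path may vanish on whole intervals, and the preceding argument fails. The answer is then linear in $L$, and can be found exactly.

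\begin{theorem}\label{continuous}
For every $L\ge1$,
$$r(\mathcal C(L,p))=\begin{cases}\lceil2(L+1)/3\rceil,&0\le p<1,\\ \lceil L/2\rceil+1,&1\le p<2,\\ 2,&p\ge2.\end{cases}$$
For $p<2$, the lower bounds are witnessed by processes with $C^\infty$ paths and $\dim X'=L+1$.
\end{theorem}

\begin{proof}
Put $N=L+1$ and $W_l=a_lX(s_l)$. In each case we give a quantity, determined by the $r$-point marginals, that vanishes if and only if $\sum W_l=0$ almost surely. Lemma \ref{transfer} then gives the upper bound.

For $p\ge2$, use $\EE(\sum W_l)^2$. One point is not enough, even for analytic paths: compare the constant process $\xi$ with $\xi\cos t+\xi'\sin t$, for independent standard normal $\xi,\xi'$.

For $p\ge1$ and $r=\lceil L/2\rceil+1$, we have $N\le2r-1$. Write $\sum W_l=A-B$, where $A$ collects at most $r$ terms and $-B$ at most $r-1$ terms. With $G(u)=\sqrt{1+u^2}$, use
$$\EE\big[G(A)-G(B)-G'(B)(A-B)\big].$$
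By strict convexity, the bracket is non-negative and vanishes exactly when $A=B$. After expanding $A$ in the product $G'(B)A$, it is a sum of integrable terms, each involving at most $r$ values.

For $p\ge0$ and $r=\lceil2N/3\rceil$, split the terms into three groups of at least $\lfloor N/3\rfloor$ terms each, with sums $A_1,A_2,A_3$. Any two groups contain at most $r$ terms in total. Let $\zeta$ be an independent standard Gaussian vector on the plane $\zeta_1+\zeta_2+\zeta_3=0$, and let $\epsilon_k=\operatorname{sgn}(A_k-\zeta_k)$. The identity behind the Boole--Bell inequality gives
$$4\,\mathbb P(\epsilon_1=\epsilon_2=\epsilon_3)=1+\EE\epsilon_1\epsilon_2+\EE\epsilon_1\epsilon_3+\EE\epsilon_2\epsilon_3 .$$
The right side is determined by the $r$-point marginals. Given the $A_k$, the event on the left has positive probability if and only if $A_1+A_2+A_3\ne0$.

The lower bounds for $p<2$ are proved in Section \ref{construction}.
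\end{proof}

\begin{remark}[What Remains Open]
We do not determine the sharp constant in Theorem \ref{analytic}. Also, the competitors in Theorem \ref{continuous} are finite dimensional. For $p<2$, the number of points needed to separate $\mathcal C(L,p)$ from infinite dimensional processes alone is only shown to lie between the orders $\sqrt L$ and $L$.
\end{remark}

\subsection{Detecting the Dimension}

Identification leads to a procedure that errs finitely often, by the method of Cover \cite{Cover} and Dembo and Peres \cite{DemboPeres}. Let $\mathcal G$ be $\mathcal A(L,p)$ or $\mathcal C(L,p)$. Let $\Theta$ be a set of pairs $\vartheta=(\text{law of }X,\text{law of }U)$ that satisfy Assumption \ref{ass} and for which either $X\in\mathcal G$ or $\dim X>L$. Suppose that $\Theta$ is $\sigma$-compact in the weak topology. The target is $d(\vartheta)=\min(\dim X,L+1)$.

The condition $\dim X\le k$ is weakly closed, since it says that $k+1$ independent copies of $X$ are almost surely linearly dependent. So $\Theta=\bigcup_i\Theta_i$, where $\Theta_i$ is compact and $d$ has a constant value $d_i$ on $\Theta_i$. Let $\Pi_\vartheta$ be the law of the data from one path, which is continuous in $\vartheta$, and let $\widehat\Pi_n$ be its empirical version. Put $\varrho(\Pi,\Pi')=\sum_{k\ge1}2^{-k}|\int f_k\,d(\Pi-\Pi')|$, where the $f_k$ are continuous, are bounded by one, and separate probability measures.

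\begin{algorithm}[Procedure for Detecting the Dimension]\label{alg}
Given $n$ paths, find the least $i\le n$ such that $\min_{\vartheta\in\Theta_i}\varrho(\widehat\Pi_n,\Pi_\vartheta)\le n^{-1/4}$, and declare $d_i$. If there is no such $i$, declare $L+1$.
\end{algorithm}

\begin{theorem}\label{detect}
If $r\ge r(\mathcal G)$, then for every $\vartheta\in\Theta$, with probability one, Algorithm \ref{alg} declares $d(\vartheta)$ for all large $n$.
\end{theorem}

\begin{proof}
We have $\EE\varrho(\widehat\Pi_n,\Pi_\vartheta)\le n^{-1/2}$. By the bounded differences inequality, almost surely $\varrho(\widehat\Pi_n,\Pi_\vartheta)\le n^{-1/4}$ for all large $n$. Let $i$ be the least index such that $\Pi_{\vartheta'}=\Pi_\vartheta$ for some $\vartheta'\in\Theta_i$. By compactness, the images of the earlier sets are at positive distance from $\Pi_\vartheta$, so the algorithm eventually selects $i$. Finally, $d_i=d(\vartheta)$ by Proposition \ref{noise} and the definition of $r(\mathcal G)$.
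\end{proof}

\begin{remark}[Choice of $\Theta$]
Every prior on the allowed pairs is carried by a $\sigma$-compact set. For $p>0$, the whole class $\mathcal A(L,p)$, with Gaussian errors of arbitrary variance, is $\sigma$-compact too: apply Montel's theorem to the basis functions and Prokhorov's theorem to the coefficients. Taking the union gives a guarantee of the same form as in \cite{MP}. The procedure is eventually correct on all of $\mathcal A(L,p)$, and at almost every process of larger dimension.
\end{remark}

\section{Construction of Indistinguishable Processes}\label{construction}

Both constructions take place in a finite dimensional Euclidean space $E$ with a subspace $V$. The $r$-point marginals of a measure $\mu$ on $E$ are encoded by the restriction of $\widehat\mu(c)=\int e^{\ii c(x)}d\mu(x)$ to a symmetric set $\Sigma\subset E^*$ containing $0$. We will also have a symmetric subset $K\subset\Sigma$ and a probability measure $\eta$ on $V$, with finite second moment, such that $\widehat\eta=0$ on $\Sigma\setminus K$.

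\subsection*{Duality}

Fix $0<\alpha<2$ and write $\br x=1+|x|$. Let $\mathcal T(\Sigma)$ be the space of real-valued finite sums $F(x)=\sum_{c\in\Sigma}F_ce^{\ii c(x)}$, and define $\mathcal T(K)$ likewise. Call $F$ \emph{admissible} if
$$F(x)\ge-\br x^\alpha\ \text{ on }E\qquad\text{and}\qquad F(x)\le\br x^\alpha\ \text{ on }V.$$
The next lemma is a version of the usual duality for marginal problems \cite{Kellerer}. It reduces the constructions to a maximum principle.

\begin{lemma}\label{duality}
Suppose that there is a constant $C$ such that every admissible $F\in\mathcal T(K)$ satisfies $|F(x)|\le C\br x^2$ on $E$. Then there are probability measures $\mu$ on $V$ and $\mu'$ on $E$, with finite $\alpha$th moments, such that $\mu'$ has full support in $E$ and $\widehat\mu=\widehat{\mu'}$ on $\Sigma$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the convolution of $\eta$ with the standard Gaussian measure on $E$. If $F\in\mathcal T(\Sigma)$ is admissible, then $\int F(\cdot+v)\,d\eta(v)\big/\int\br v^\alpha d\eta(v)$ is admissible and lies in $\mathcal T(K)$. So $\int F\,d\sigma\le C'$, with $C'$ independent of $F$.

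Consider the pairs of non-negative measures $\kappa$ on $V$ and $\lambda$ on $E$ with $\int\br x^\alpha d(\kappa+\lambda)\le C'$. They form a convex set, which is weakly compact because $\alpha>0$. If no $\kappa-\lambda$ agreed with $\sigma$ on $\mathcal T(\Sigma)$, the Hahn--Banach theorem would give $F\in\mathcal T(\Sigma)$ with
$$\int F\,d\sigma>\sup_{\kappa,\lambda}\int F\,d(\kappa-\lambda)=C'\inf\{s>0:F/s\text{ is admissible}\},$$
a contradiction. Hence $\kappa$ and $\sigma+\lambda$ agree on $\mathcal T(\Sigma)$ for some pair. They have the same mass, and we normalise them.
\end{proof}

\subsection*{Multipliers}

Fix $\beta\in(\alpha,2)$ and an admissible $F\in\mathcal T(K)$. Since $F$ is bounded,
$$M=\max\Big\{1,\ \sup_{x\in E}|F(x)|/\br x^\beta\Big\}$$
is finite. Our aim is to bound $M$ independently of $F$. Below, $0<\rho\le1$ is a scale. The constants implied by $\lesssim$ never depend on $F$, on $\rho$, on a frequency $c$, or on the variables $x,z,\theta,\lambda$ introduced later.

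Let $W$ be $V$ or $E$. A \emph{$W$-multiplier} is a function $a=\widehat\sigma$ on $E^*$, where $\sigma$ is a complex measure on $W$. Put
$$\|a\|_\rho=\int(1+\rho|v|)^2\,d|\sigma|(v),\qquad[G]_W=\sup_{x\in W}\frac{|G(x)|}{(1+\rho|x|)^2}.$$
For any function $a$ of $c$, write $aF=\sum_ca(c)F_ce^{\ii c(\cdot)}$. This depends only on the values of $a$ on $K$. For a $W$-multiplier it equals $\int F(\cdot+v)\,d\sigma(v)$, so
$$\|aa'\|_\rho\le\|a\|_\rho\|a'\|_\rho,\qquad[aG]_W\le\|a\|_\rho[G]_W,\qquad\|a\|_\rho\le4\|a\|_{\rho/2}.$$
Fourier inversion in $\R^k$ gives the following fact.
\begin{itemize}
\item[(M)] If $v_1,\dots,v_k\in W$, $|v_j|\lesssim1/\rho$, and $f$ ranges over a bounded subset of $C_c^\infty(\R^k)$, then $f(c(v_1),\dots,c(v_k))$ is a $W$-multiplier of norm $\lesssim1$.
\end{itemize}
Here a bounded subset has a common compact support and uniformly bounded derivatives of each order. The $v_j$ need not be linearly independent.

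A \emph{window} is a $V$-multiplier $b(c)=g(c(v_1),\dots,c(v_k))$ as in (M), where $g$ is the self-convolution of a fixed non-negative even bump function, normalised by $g(0)=1$. It is the transform of a probability measure on $V$. We can choose $g$ to be supported in the unit ball, or to be positive on any prescribed ball.

With $D_\rho=\sqrt M\,\rho^{-(\alpha+\beta)/2}$, we have
\begin{equation}\label{basic}
[F]_V\le\rho^{-\alpha}\le D_\rho,\qquad[F]_E\le M\rho^{-\beta}.
\end{equation}
The lower bound on $F$ off $V$ is used only in the next lemma, an inequality of Landau--Glaeser type.

\begin{lemma}\label{glaeser}
Let $b$ be a window and let $e\in E$ satisfy $|e|\lesssim1/\rho$. If $|c(e)|\lesssim1$ on $K\cap\{b\ne0\}$, then $[c(e)bF]_V\lesssim D_\rho$.
\end{lemma}

\begin{proof}
The function $G=bF$ is an average of translates of $F$ along $V$. So $-G$ on $E$, and $G$ on $V$, are at most $C\rho^{-\alpha}(1+\rho|x|)^2$. Also $\partial_e^2G=-c(e)^2\chi(c(e))G$ for a fixed cutoff $\chi$, whence $[\partial_e^2G]_E\lesssim M\rho^{-\beta}$ by (M) and \eqref{basic}. For $v\in V$ and $0<t\le1$, Taylor's formula for $G(v\pm te)$ gives
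$$t\,|\partial_eG(v)|\lesssim(\rho^{-\alpha}+t^2M\rho^{-\beta})(1+\rho|v|)^2 .$$
Take $t^2=\rho^{\beta-\alpha}/M$.
\end{proof}

\subsection*{Construction for Theorem \ref{twin}}

Let $V$ and $E$ be the spaces of real polynomials of degree less than $L$ and less than $N$, where $N>L$ is arbitrary. Put $m=r+\lfloor8r/(2-\alpha)\rfloor+1$. Then
$$r(m+1)\le3r^2+\frac{8r^2}{2-\alpha}\le L,$$
and we can fix $\gamma>2r/(m-r)$ such that $\beta=\alpha+4\gamma<2$.

Let $\Sigma$ be the set of real signed measures supported on at most $r$ points of $[0,1]$, viewed as functionals on $E$. For a complex measure $c$ supported on at most $r$ points of $[0,1]$, put $\mom(c)=(c(1),c(t),\dots,c(t^{r-1}))\in\C^r$. Then
\begin{equation}\label{newton}
|c(f)|+|\mom(fc)|\lesssim\|f\|_{C^{r-1}[0,1]}\,|\mom(c)|,
\end{equation}
however close together the atoms are. To see this, replace $f$, or $t^kf$, by its Newton interpolant at the atoms. Its coefficients are divided differences, which are bounded by derivatives. Let $K=\{c\in\Sigma:|\mom(c)|\le1\}$. For $\widehat\eta$ we take a window $g(\mom(c))$ with $g$ supported in the unit ball.

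The key step splits $K$ into pieces, on each of which every $x\in E$ is nearly indistinguishable from an element of $V$.

\begin{proposition}[Partition of Unity]\label{partition}
There are a finite measure $dz$ on a parameter space and uniformly bounded linear maps $P_z:E\to V$ with the following property. For each $\rho\in(0,1]$ there are windows $b_{\rho,z}$ and $V$-multipliers $a_{\rho,z}$ with $\|a_{\rho,z}\|_\rho\lesssim\rho^{-\gamma}$ such that, for all $c\in K$ and $x\in E$,
$$\int a_{\rho,z}(c)\,b_{\rho,z}(c)\,dz=1,\qquad\text{and}\qquad|c(x-P_zx)|\lesssim\rho|x|\ \text{ whenever }b_{\rho,z}(c)\ne0 .$$
\end{proposition}

\begin{proof}
\emph{Step 1: an identity.} Split $(\C\mathbb P^1)^r$ into $2^r$ polydiscs. In each factor, with affine coordinate $\zeta_j$, we use either $z_j=\zeta_j$ with $|z_j|\le2$, and call $j$ \emph{near}, or $z_j=1/\zeta_j$ with $|z_j|<1/2$, and call $j$ \emph{far}. Let $dz$ be Lebesgue measure on the disjoint union of these polydiscs. Put
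$$Q_1(t)=\prod_{j\text{ near}}(t-z_j),\qquad Q_2(t)=\prod_{j\text{ far}}(1-z_jt),\qquad Q=Q_1Q_2,$$
and, for $c\in K$,
$$S=\rho^{-1}\mom(Q^mc),\qquad S_j=\partial S/\partial z_j,\qquad\Phi=m\sum_j\log(1+|z_j|^2).$$
The function $|S|^2e^{-\Phi}$ and the K\"ahler form $\omega=\ii\partial\bar\partial\Phi$ do not depend on the chart, and are smooth on $(\C\mathbb P^1)^r$. Fix a smooth $h:\R\to\R$ with $h(u)=\log u$ for $u\ge1$, and put
$$\omega_c=\omega+\ii\partial\bar\partial\,h(|S|^2e^{-\Phi}).$$
By Stokes' theorem, $\int\omega_c^r=\int\omega^r>0$ for every $c$; this is the classical invariance of the Monge--Amp\`ere mass. Where $|S|^2>e^\Phi$, the form $\omega_c=\ii\partial\bar\partial\log|S|^2$ is pulled back from $\C\mathbb P^{r-1}$, so $\omega_c^r=0$. Since $\Phi$ is bounded on the polydiscs, there are constants $C_0$ and $A$ such that
\begin{equation}\label{MA}
J=C_0\det\Big[\partial_j\bar\partial_k\big\{\Phi+h(|S|^2e^{-\Phi})\big\}\Big]_{j,k}\quad\text{satisfies}\quad\int J\,dz=1,\quad J=0\text{ if }|S|>A.
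\end{equation}
As $S$ is holomorphic in $z$, the $(j,k)$ entry of this matrix is affine in $S_j$ and affine in $\overline{S_k}$, with coefficients that are fixed smooth functions of $(z,S)$. Hence $J$ is a polynomial of degree at most one in each of the vectors $S_1,\overline{S_1},\dots,S_r,\overline{S_r}$, with coefficients of the same kind.

\emph{Step 2: the size of the derivatives.} Put $\delta=\rho^{1/(m-r)}$. We claim that
\begin{equation}\label{product}
\prod_{j=1}^r(1+|S_j|)\lesssim\delta^{-r}\qquad\text{if }c\in K\text{ and }|S|\le A.
\end{equation}
For far $j$ we have $\partial Q^m/\partial z_j=-mt(1-z_jt)^{-1}Q^m$, so $|S_j|\lesssim|S|\lesssim1$ by \eqref{newton}.

To treat near $j$, let $\pi(t)$ be the product of the factors $t-t_l$ over the atoms $t_l$ of $c$ with $|Q(t_l)|>\delta$. The measure $\pi c$ is supported on the remaining atoms. Divide $y^{m-1}$ by the product of the factors $y-Q(t_l)$ over these remaining atoms. The remainder has the form $\sum_{k<r}e_ky^k$, where $e_k$ is a homogeneous polynomial of degree $m-1-k$ in numbers of modulus at most $\delta$. So $|e_k|\lesssim\delta^{m-r}=\rho$. Since $Q^{m-1}\pi c=\sum_ke_kQ^k\pi c$, inequality \eqref{newton} gives
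$$|\mom(Q^{m-1}\pi c)|\lesssim\rho .$$
Now use the identity
$$\pi(z_j)\,\frac{Q^m}{t-z_j}=\frac{\pi(z_j)-\pi(t)}{t-z_j}\,Q^m+\frac{Q}{t-z_j}\,Q^{m-1}\pi .$$
Both fractions on the right are polynomials with bounded coefficients. Multiplying by $c$ and applying \eqref{newton} gives $|\pi(z_j)|\,|S_j|\lesssim1$. As $|\pi(z_j)|\le3^r$, also $|\pi(z_j)|(1+|S_j|)\lesssim1$. Finally, $|Q_2|\lesssim1$ on $[0,1]$, so
$$\prod_{j\text{ near}}|\pi(z_j)|=\prod_{l:\,|Q(t_l)|>\delta}|Q_1(t_l)|\gtrsim\delta^r .$$
This proves \eqref{product}.

\emph{Step 3: the multipliers.} The real and imaginary parts of the coordinates of $S$ and $S_j$ have the form $c(v)$, where $|v|\lesssim1/\rho$ and $\deg v\le rm+r-1<L$. Thus $v\in V$. Let $\chi\in C_c^\infty(\C^r)$ equal one on the ball of radius $A$, and let $b_{\rho,z}=g(S)$ be a window with $g>0$ on the support of $\chi$. Let $1=\sum_{\nu\ge0}\chi_\nu$ be the usual smooth dyadic partition of $\C^r$, with $1+|y|\asymp2^\nu$ on the support of $\chi_\nu$. Define
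$$a_{\rho,z}=\frac{\chi(S)}{g(S)}\,J\sum_{\nu_1,\dots,\nu_r}\ \prod_{j=1}^r\chi_{\nu_j}(S_j),$$
where the sum is restricted to $2^{\nu_1+\dots+\nu_r}\le C_1\delta^{-r}$. If $C_1$ is large, then \eqref{MA} and \eqref{product} show that $a_{\rho,z}b_{\rho,z}=J$ on $K$. So this product has integral one.

By Step 1, each term of $a_{\rho,z}$ is $4^{\nu_1+\dots+\nu_r}$ times a function of $(S,2^{-\nu_1}S_1,\dots,2^{-\nu_r}S_r)$ taken from a bounded subset of $C_c^\infty$. By (M),
$$\|a_{\rho,z}\|_\rho\lesssim\delta^{-2r}\log^r(2/\delta)\lesssim\rho^{-\gamma}.$$

\emph{Step 4: the maps $P_z$.} Write $x=Q_1^mu+v$ by polynomial division, and let $P_zx=\operatorname{Re}v\in V$. The divisor is monic with bounded coefficients, so $|u|+|v|\lesssim|x|$. Since $c$ is real and $|Q_2|\ge2^{-r}$ on $[0,1]$, inequality \eqref{newton} gives
$$|c(x-P_zx)|\le\big|(Q^mc)(u/Q_2^m)\big|\lesssim\rho\,|S|\,|x|.$$
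It remains to note that $|S|\lesssim1$ wherever $b_{\rho,z}\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twin}]
\emph{Step 1: the maximum principle.} We telescope first-order Taylor expansions, as in Whitney's extension theorem. Fix $x\in E$ and put $R=\br x$. For $\rho\le1/R$, write $\theta=\rho R\le1$ and
$$w_{\rho,z}=a_{\rho,z}b_{\rho,z},\qquad y_z=c(x-P_zx),\qquad\tau_z=e^{\ii c(P_zx)}(1+\ii y_z),$$
$$\Lambda_\rho=\sum_cF_c\int w_{\rho,z}(c)\,\tau_z(c)\,dz .$$
On $K\cap\{b_{\rho,z}\ne0\}$ we have $|y_z|\lesssim\theta$, and so $|\tau_z-e^{\ii c(x)}|\lesssim\theta^2$. Since $|w_{\rho,z}|\lesssim\rho^{-\gamma}$ and $\gamma<2$, it follows that $\Lambda_\rho\to F(x)$ as $\rho\to0$.

By \eqref{basic}, and by Lemma \ref{glaeser} with $e=(x-P_zx)/\theta$,
\begin{equation}\label{jets}
[w_{\rho,z}F]_V\lesssim\rho^{-\gamma}D_\rho,\qquad[y_zw_{\rho,z}F]_V\lesssim\theta\rho^{-\gamma}D_\rho .
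\end{equation}
We evaluate these functions at $P_zx\in V$, where $\rho|P_zx|\lesssim1$. The choice $\beta=\alpha+4\gamma$ means that $\rho^{-2\gamma}D_\rho=\sqrt M\rho^{-\beta}$. In particular, $|\Lambda_{1/R}|\lesssim\sqrt MR^\beta$.

Both partitions integrate to one, so
$$\Lambda_\rho-\Lambda_{\rho/2}=\sum_cF_c\iint w_{\rho,z}\,w_{\rho/2,z'}\,(\tau_z-\tau_{z'})\,dz\,dz'.$$
Put $u=y_z-y_{z'}=c(P_{z'}x-P_zx)$. Then
$$\tau_z-\tau_{z'}=e^{\ii c(P_zx)}\{f_0(u)+\ii y_zf_1(u)\},\qquad f_0(u)=1-(1-\ii u)e^{\ii u},\quad f_1(u)=1-e^{\ii u}.$$
Wherever $w_{\rho,z}w_{\rho/2,z'}\ne0$ on $K$, we have $|u|\lesssim\theta$, so we may multiply $f_0$ and $f_1$ by a fixed cutoff in $u/\theta$. Here $u/\theta=c(v)$ with $v\in V$ and $|v|\lesssim1/\rho$. The functions $f_0$ and $f_1$ vanish at $0$ to orders two and one. By (M), after the cutoff they are $V$-multipliers of norms $\lesssim\theta^2$ and $\lesssim\theta$. Together with \eqref{jets} and $\|w_{\rho/2,z'}\|_\rho\lesssim\rho^{-\gamma}$, this gives
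$$|\Lambda_\rho-\Lambda_{\rho/2}|\lesssim\theta^2\rho^{-2\gamma}D_\rho=\sqrt M\,R^\beta\,\theta^{2-\beta}.$$
Summing over $\theta=1,\frac12,\frac14,\dots$ yields $|F(x)|\lesssim\sqrt M\br x^\beta$. Thus $M\lesssim\sqrt M$, that is, $M\lesssim1$.

\emph{Step 2: the processes.} For each $N>L$, Lemma \ref{duality} now gives measures $\mu_N$ and $\mu_N'$ with the same $r$-point marginals. Let $H$ be the Hilbert space of real power series $\sum x_kt^k$ with $\sum k!\,x_k^2<\infty$. Its elements are entire, and it embeds continuously in $C[0,1]$. Choose weights $\epsilon_N>0$ with sum one, decreasing so fast that $\|x\|_H^\alpha$ is integrable for both $\mu=\sum\epsilon_N\mu_N$ and $\mu'=\sum\epsilon_N\mu_N'$.

Take i.i.d.\ sequences $\xi_k\sim\mu$, $\xi_k'\sim\mu'$ and $Z_k\sim N(0,1)$, and the arrival times $\Gamma_k$ of a unit Poisson process, all independent. Set
$$X=\sum_k\Gamma_k^{-1/\alpha}Z_k\,\xi_k,\qquad X'=\sum_k\Gamma_k^{-1/\alpha}Z_k\,\xi_k'.$$
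We have $\Gamma_k/k\to1$ and $\sum_k\EE\min(1,k^{-2/\alpha}\|\xi_k\|_H^2)\le C\,\EE\|\xi_1\|_H^\alpha$. So $\sum_k\Gamma_k^{-2/\alpha}\|\xi_k\|_H^2<\infty$ almost surely, and likewise for $\xi'_k$. Both series therefore converge almost surely in $H$. They are LePage series, so their sums are symmetric $\alpha$-stable, and the norm of an $\alpha$-stable vector has finite moments of all orders below $\alpha$ \cite[Chapter 5]{LT}.

Clearly $X\in V$, and $X\equiv_rX'$ because $\xi_k\equiv_r\xi_k'$. Almost surely, the $\xi_k'$ span all polynomials. Conditionally on $(\Gamma_k,\xi_k')_k$, the process $X'$ is thus centred Gaussian, and every non-zero continuous linear functional on $C[0,1]$ has positive variance. Such a Gaussian measure has full support and gives mass zero to every proper closed subspace.
\end{proof}

\subsection*{Construction for Theorem \ref{continuous}}

Let $N=L+1$, $E=\R^N$ and $V=\{x:\sum_lx_l=0\}$. Let $\Sigma$ consist of the vectors $c$ with at most $r$ non-zero coordinates, and let $K=\{c\in\Sigma:\max_{j,k}|c_j-c_k|\le1\}$. Each difference $c_j-c_k$ has the form $c(v)$ with $v\in V$, so a window in these differences supplies $\eta$. We consider two cases:
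$$\text{(a)}\quad r<2N/3,\ \ p<\alpha<\beta<1;\qquad\qquad\text{(b)}\quad r\le N/2,\ \ p<\alpha<\beta<2.$$
In both, $\ell=N-r$ satisfies $3\ell>N$.

It suffices to prove $M\lesssim1$. Indeed, map the two measures of Lemma \ref{duality} into $C[0,1]$ by $x\mapsto\sum_lx_l\phi_l$, where the $\phi_l$ are non-zero smooth functions with disjoint supports. Each value of a path involves at most one coordinate. We obtain $X\equiv_rX'$ with $X\in\mathcal C(L,p)$ and $\dim X'=L+1$, which gives the two lower bounds.

\begin{proof}[Proof that $M\lesssim1$]
Fix $x\in E$. Put $R=\br x$, $s=\sum_lx_l$ and $\rho=\theta/R$, where $\theta\in(0,1]$ will be chosen at the end. Let $\psi$ be smooth, equal to one on $[-1,1]$ and zero outside $(-2,2)$.

\emph{Step 1: a finite partition.} For each $\ell$-element set $Z$ of indices, and each family $\mathcal Z$ of such sets, put
$$a_Z=\prod_{j,k\in Z}\psi\Big(\frac{c_j-c_k}\rho\Big),\qquad w_{\mathcal Z}=\prod_{Z\in\mathcal Z}a_Z\prod_{Z\notin\mathcal Z}(1-a_Z).$$
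The $w_{\mathcal Z}$ are $V$-multipliers of norm $\lesssim1$, and they sum to one. Fix $w=w_{\mathcal Z}$ that is not identically zero on $K$. If $c\in K$ and $w(c)\ne0$, then $c$ vanishes on some $\ell$-element set, and this set belongs to $\mathcal Z$.

Let $I$ be the union of the members of $\mathcal Z$, and link two indices when they lie in a common member. Each connected component of $I$ has at least $\ell$ elements, so there are at most two. Choose representatives $j$ and $k$ of the components, with $j=k$ if there is only one. On $K\cap\{w\ne0\}$, the coordinates of $c$ vary by at most $2N\rho$ within each component. Therefore
\begin{equation}\label{small}
\min(|c_j|,|c_k|)\le2N\rho\qquad\text{on }K\cap\{w\ne0\}.
\end{equation}
Let $y=x-se_j\in V$, where $e_j$ is the $j$th coordinate vector. We will show that
\begin{equation}\label{goal}
|wF(x)|\lesssim\log(2/\rho)\,D_\rho+\theta^{q}M\rho^{-\beta},\qquad q=1\text{ in case (a)},\quad q=2\text{ in case (b)}.
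\end{equation}

\emph{Step 2: the case $|I|\le r$.} Since $r<2\ell$, there is one component. Write
$$e^{\ii c(x)}=e^{\ii c(y)}+e^{\ii c(x)}(1-e^{-\ii sc_j}).$$
The first term contributes $|wF(y)|\lesssim D_\rho$. By \eqref{small}, the last factor may be multiplied by $\psi(c_j/(2N\rho))$, which makes it an $E$-multiplier of norm $\lesssim\theta$. This proves \eqref{goal} in case (a). In case (b), we have $\ell\le|I|\le r\le\ell$. So $\mathcal Z=\{I\}$, hence $c_j=0$ on $K\cap\{w\ne0\}$, and the second term vanishes.

\emph{Step 3: the case $|I|>r$.} We use d'Alembert's formula in the form
\begin{equation}\label{wave}
e^{\ii c(x)}=e^{\ii c(y)}+\ii c_j\,e^{\ii c(y)}\int_0^se^{\ii t(c_j-c_k)}dt+e^{\ii c(x)}\Delta,
\end{equation}
where
$$\Delta=\ii c_j\int_0^se^{-\ii(s-t)c_j}(1-e^{-\ii tc_k})\,dt=-s^2c_jc_k\iint_{u,v\ge0,\ u+v\le1}e^{-\ii s(uc_j+vc_k)}\,du\,dv .$$
The first term of \eqref{wave} again contributes $\lesssim D_\rho$.

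For the middle term, put $d=c_j-c_k$ and let $\lambda$ run over $\rho,2\rho,4\rho,\dots$. Define $\psi_\rho=\psi(d/\rho)$, and $\psi_\lambda=\psi(d/\lambda)-\psi(2d/\lambda)$ for $\lambda>\rho$. The first $O(\log(2/\rho))$ of these functions sum to one on $K$. The $V$-multiplier $\psi_\lambda\int_0^se^{\ii td}dt$ has norm $\lesssim1/\lambda$. For $\lambda=\rho$ this holds because $|s|\lesssim1/\rho$. For $\lambda>\rho$ it follows from (M), on writing the integral as $(e^{\ii sd}-1)/(\ii d)$.

Where $w\psi_\lambda\ne0$, the coordinates of $c$ vary by at most $(4N+2)\lambda$ on $I$. Let $b_\lambda$ be a window in the variables $(c_l-c_{l'})/\lambda$, for $l,l'\in I$, with $g$ positive on a large fixed ball. Then $1/b_\lambda$ agrees on $\{w\psi_\lambda\ne0\}$ with a $V$-multiplier of norm $\lesssim1$. Since $|I|>r$, every $c\in K$ has a zero coordinate in $I$. So $|c_j|\lesssim\lambda$ on $K\cap\{b_\lambda\ne0\}$, and Lemma \ref{glaeser} with $e=e_j/\lambda$ gives $[c_jb_\lambda F]_V\lesssim\lambda D_\rho$. Each $\lambda$ thus contributes $\lesssim D_\rho$, and the middle term contributes $\lesssim\log(2/\rho)D_\rho$.

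For the last term, the first formula for $\Delta$ shows that $\psi(c_j/(2N\rho))\Delta$ is an $E$-multiplier of norm $\lesssim\theta$. The second formula is symmetric in $j$ and $k$, so the same holds for $\psi(c_k/(2N\rho))\Delta$. By \eqref{small}, on $K\cap\{w\ne0\}$ we have
$$1=\psi\Big(\frac{c_j}{2N\rho}\Big)+\Big\{1-\psi\Big(\frac{c_j}{2N\rho}\Big)\Big\}\,\psi\Big(\frac{c_k}{2N\rho}\Big).$$
So the last term contributes $\lesssim\theta M\rho^{-\beta}$, as required in case (a). If $j=k$, the second formula for $\Delta$ improves $\theta$ to $\theta^2$. If $j\ne k$ in case (b), then $2\ell=N$ and $\mathcal Z$ consists of two complementary sets. Every $c\in K\cap\{w\ne0\}$ vanishes on one of them, so $c_jc_k=0$ and $\Delta=0$. This proves \eqref{goal}.

\emph{Step 4: conclusion.} Sum \eqref{goal} over $\mathcal Z$. Since $\rho=\theta/R$ and $(\alpha+\beta)/2<\beta$, we obtain
$$|F(x)|\le\big(C_\theta\sqrt M+C\theta^{q-\beta}M\big)\br x^\beta,$$
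with $C$ independent of $\theta$. As $\beta<q$, we can choose $\theta$ with $C\theta^{q-\beta}\le\frac12$. Then $M\le\max(1,4C_\theta^2)$.
\end{proof}

\end{document}
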